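# Cardinality Homogeneous Set Systems, Gaps, and Extended Formulations of Worst-Case Optimal Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(n;a)$ be the convex hull of the 0/1-vectors of length $n$ whose number of ones belongs to a sequence $a_1<\dots<a_m$. Its complete linear description, due to Camion and Maurras and to Grötschel, has exponentially many inequalities in general. With additional variables, $O(n\log n)$ inequalities are known to suffice. We show that $O(n\log\gamma)$ inequalities suffice if no gap $a_{i+1}-a_i$ exceeds $\gamma\ge2$. We prove that this is optimal in the worst case for every $\gamma$ between $2$ and $n$. The cycle polytope of the uniform matroid $U_{k,n}$ has extension complexity $\Theta(n\log(k+1))$ for $2\le k+1\le\sqrt n$, and almost all polytopes $P(n;a)$ have extension complexity $\Theta(n\log\log n)$.

**MSC 2020.** 90C27, 90C57, 52B40, 52B55, 68Q17

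**Key words.** Cardinality homogeneous set systems, cycles in matroids, polytopes, extended formulations, nonnegative rank

## 1 Introduction

Grötschel [10] described the polytopes of all cardinality homogeneous set systems by linear inequalities, with the cycles of uniform matroids as the motivating case. These polytopes can have exponentially many facets, so a short description needs additional variables.

This paper asks how short such a description can be. We determine the worst case, up to a constant factor, as a function of the size of the ground set and the largest gap between consecutive admissible cardinalities. For bounded gaps, linearly many inequalities suffice. For unrestricted gaps, the known construction from sorting networks cannot be improved in general.

## 2 Extended Formulations

An *extended formulation* of a polytope $P$ is a system of linear equations and inequalities whose solution set projects onto $P$. The least number of inequalities in such a system is the *extension complexity* $\mathrm{xc}(P)$. It is at least $\dim P$.

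The *nonnegative rank* of a function $M(x,y)$ is the least $r$ such that
$$M(x,y)=\sum_{v=1}^r f_v(x)h_v(y)\qquad\text{with } f_v,h_v\ge0 .$$
Throughout, "rank" means nonnegative rank. A bound on the rank of $M$ includes the assertion $M\ge0$.

**Theorem 1** (Yannakakis [18]; see also [7])**.** *Let $P=\mathrm{conv}(V)=\{x\mid Ax\le b\}$, with $V$ finite, have positive dimension. Then $\mathrm{xc}(P)$ is the rank of the slack function $(x,i)\mapsto b_i-A_ix$, $x\in V$.*

**Remark 2.** The following rules are immediate.

(a) Rank is subadditive under nonnegative linear combinations and submultiplicative under pointwise products.

(b) If $M\ge0$ depends on $x$ only through a quantity with $N$ values, then its rank is at most $N$.

(c) Substituting a function of $x$ for $x$ and a function of $y$ for $y$ does not increase the rank.

We need three more results. The first is that $N$ numbers can be sorted by a fixed network of $O(N\log N)$ comparators [1]. For the second, let $G[\pi]$ denote the random subset of $G$ that contains each element independently with probability $\pi$.

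**Theorem 3** (Marton [14])**.** *Let $|G|\le n$, $\mathcal A\subseteq2^G$, and $\Pr[G[\pi]\in\mathcal A]=\exp(-I)$. There are jointly distributed sets $X'$ and $X''$ such that $X'$ has the law of $G[\pi]$ conditioned on $\mathcal A$, $X''$ has the law of $G[\pi]$, and $\mathbb E|X'\triangle X''|\le\sqrt{nI/2}$.*

**Theorem 4** (Hansel [11])**.** *If complete bipartite graphs with disjoint sides $I_v,J_v$ cover all edges of the complete graph on $q$ nodes, then $\sum_v(|I_v|+|J_v|)\ge q\log_2q$.*

## 3 Cardinality Homogeneous Set Systems

Let $E=\{1,\dots,n\}$. A *cardinality sequence* $a$ consists of integers $0\le a_1<\dots<a_m\le n$, and the differences $a_{i+1}-a_i$ are its *gaps*. Call $S\subseteq E$ *admissible* if $|S|$ occurs in $a$. The polytope $P(n;a)$ is the convex hull of the incidence vectors $\chi^S$ of the admissible sets.

Let $\mathcal F$ consist of the sets $F\subseteq E$ with $a_i<|F|<a_{i+1}$ for some $i$. For such a set put $\alpha=|F|-a_i$ and $\beta=a_{i+1}-|F|$. Its *cardinality-forcing inequality* is
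$$\beta\,x(F)-\alpha\,x(E\setminus F)\le\beta a_i .\tag{1}$$

**Theorem 5** (Grötschel [10, Theorem 8.6])**.** *$P(n;a)$ is the solution set of $0\le x\le1$, $a_1\le x(E)\le a_m$, and the inequalities (1) for $F\in\mathcal F$.*

The slack of (1) at $\chi^S$ is
$$\mathrm{sl}(S,F)=\alpha|S\setminus F|+\beta|F\setminus S|-\alpha\beta=(\alpha+\beta)|S\setminus F|+\beta(a_i-|S|).\tag{2}$$

Theorem 5 had been obtained earlier by Camion and Maurras [5]. Maurras and Stephan [15] extended it to matroids, and Fujishige and Maßberg [8] to dual consistent systems. These results concern the original variables.

With additional variables, the method of Balas [3] gives $\mathrm{xc}(P(n;a))=O(nm)$. Carr and Konjevod [6] obtained linear size for the sets of even cardinality. Their flow construction gives $O(ng)$ for the sets of cardinality divisible by $g$, but it depends on periodicity. The best general bound known to us is $O(n\log n)$. It follows by applying a theorem of Kaibel and Pashkovich [13], which builds on Goemans [9], to the simplex spanned by the sorted incidence vectors.

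Lower bounds of order $n\log n$ are known for the permutahedron [9] and for the cardinality indicating polytope [16]. They do not carry over to $P(n;a)$, which is only a projection of a face of the latter. We know of no earlier superlinear lower bound for any $P(n;a)$ without symmetry assumptions on the formulation.

For a real number $u\ge2$, say that *gaps of length $u$ recur in $a$* if, for every integer $s$ with $0\le s\le n/2$, there is an index $i$ with
$$a_{i+1}-a_i\ge u\qquad\text{and}\qquad s\le a_{i+1}\le s+n/u .$$
We strengthen Theorem 5 as follows.

**Theorem 6.** *There are absolute constants $C,c>0$ such that the following holds for all $n$ and all cardinality sequences $a$.*

(a) *If no gap of $a$ exceeds $\gamma\ge2$, then $\mathrm{xc}(P(n;a))\le Cn\log\gamma$.*

(b) *If gaps of length $u\ge2$ recur in $a$, then $\mathrm{xc}(P(n;a))\ge cn\log u$.*

Sections 4 and 5 prove the two parts. Section 6 collects cases in which the bounds meet.

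## 4 A Small Formulation

Hrubeš [12] showed that a Boolean circuit yields a factorization, of proportional size, of the Hamming distance between accepted and rejected inputs minus some small $\varepsilon>0$. We also work gate by gate, but must subtract much more than $\varepsilon$. The losses at the gates will be compensated by cosines of decreasing frequency.

For $R\ge1$ put $\theta=2\arctan(1/R)\in[1/R,2/R]$ and $\kappa_R(d)=R(1-\cos\theta d)$.

**Proposition 7.** *For positive integers $c_1,\dots,c_N$, the function*
$$4\sum_kc_k|x_k-y_k|-\kappa_R(c^Tx-c^Ty),\qquad x,y\in\{0,1\}^N,$$
*has rank at most $8N$.*

**Proof.** Let $u_k=\sum_{l\le k}c_lx_l$ and $v_k=\sum_{l\le k}c_ly_l$. The function is the sum over $k$ of the terms
$$4c_k|x_k-y_k|-\kappa_R(u_k-v_k)+\kappa_R(u_{k-1}-v_{k-1}).$$
Such a term vanishes if $x_k=y_k$. Put $z=\exp(\mathrm i\theta)$. On each of the two product sets given by $x_k-y_k=s\in\{1,-1\}$, the term equals $2c_k(2-\mathrm{Re}\,\xi\bar\zeta)$, where
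$$\xi=\frac{R\,z^{u_{k-1}}(1-z^{sc_k})}{2c_k},\qquad\zeta=z^{v_{k-1}} .$$
Here $\xi$ depends only on $x$ and $\zeta$ only on $y$. Both have modulus at most one, since $|1-z|\le2/R$.

Splitting into real and imaginary parts writes $2-\mathrm{Re}\,\xi\bar\zeta$ as a sum of two expressions $1-pp'$ with $p=p(x)$ and $p'=p'(y)$ in $[-1,1]$. Each has rank at most two, because
$$2(1-pp')=(1+p)(1-p')+(1-p)(1+p').\qquad\square$$

**Proposition 8.** *The function $\|x-y\|_1-2^{-15}\sqrt{|x(E)-y(E)|}$ of $x,y\in\{0,1\}^n$ has rank $O(n)$.*

**Proof.** We count with full adders. Start with $n$ bits of weight one. In a round, group the bits of each weight $c$ into triples, leaving at most two over. Replace each triple by its sum bit, of weight $c$, and its carry bit, of weight $2c$. This preserves the weighted sum.

After $t$ rounds there are at most $t+1$ different weights. The number $N_t$ of bits therefore satisfies $N_{t+1}\le\frac23N_t+\frac23(t+1)$, which gives $N_t\le(2/3)^tn+2t$. We perform $t^*=\lceil\log_{36}n\rceil$ rounds, so $\sum_tN_t=O(n)$.

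Apply the same rounds to $x$ and $y$, and let $D_t$ be the weighted Hamming distance after $t$ rounds. Every triple and every leftover bit contributes a nonnegative amount to $3D_t-D_{t+1}$. By Remark 2(b), this function has rank at most $3N_t$.

The function $D_0-\sum_{t=0}^{t^*}2^{-t-1}3^{-t}D_t$ is a nonnegative combination of $D_0$ and the functions $3D_t-D_{t+1}$. Hence its rank is $O(n)$. Put $d=x(E)-y(E)$ and add $2^{-t-3}3^{-t}(4D_t-\kappa_{36^t}(d))$ for each $t$. By Proposition 7, the result
$$D_0-\frac18\sum_{t=0}^{t^*}6^{-t}\kappa_{36^t}(d)$$
has rank $O(n)$.

If $d\ne0$, choose $t$ with $36^{t-1}<|d|\le36^t$. The corresponding angle satisfies $1/36<\theta|d|\le2$. So the subtracted quantity is at least
$$\tfrac18\,6^t\bigl(1-\cos\tfrac1{36}\bigr)\ge2^{-15}\sqrt{|d|}.$$
Its excess over $2^{-15}\sqrt{|d|}$ depends on $x$ only through $x(E)$ and thus has rank at most $n+1$. Adding the excess proves the claim. $\square$

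**Proof of Theorem 6(a).** By Theorems 1 and 5, it suffices to show that $\mathrm{sl}(S,F)$ has rank $O(n\log\gamma)$. The other $2n+2$ inequalities add at most $2n+2$.

Let $\ell$ be the least positive integer for which $L=2^\ell$ satisfies
$$2^{-15}\sqrt{L/2}\ge\ell\gamma^4 .\tag{3}$$
Then $\ell=O(\log\gamma)$ and $L\ge2\gamma^2$. Put $x=\chi^S$, $y=\chi^F$, and $d=|S|-|F|$. Define
$$w(t)=\max\{\alpha t,-\beta t\},\qquad \bar w(t)=\min\{w(t')\mid t'\equiv t\bmod L\}.$$
Both functions are subadditive on the integers and are determined by $F$. By (2), $\mathrm{sl}=W-\alpha\beta$ with $W=\sum_ew(x_e-y_e)$.

*Step 1: Sorting short blocks.* Split $E$ into $\lceil n/L^2\rceil$ blocks of size at most $L^2$. Sort both $x$ and $y$ within each block, using $O(n\ell)$ comparators in total. Let $W'$ be the value of $W$ afterwards.

A comparator changes $W$ only if it meets $(1,0)$ in one vector and $(0,1)$ in the other. In that case it lowers $W$ by $\alpha+\beta$. So $W-W'$ has rank $O(n\ell)$. Moreover, $W'=\sum_jw(d_j)$, where $d_j$ is the number of elements of $S$ in block $j$ minus the number of elements of $F$ in that block.

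*Step 2: Two estimates for $W'$.* The function $W'-\bar w(d)$ is the sum of the nonnegative terms $w(d_j)-\bar w(d_j)$ and, for $j\ge2$,
$$\bar w(d_1+\dots+d_{j-1})+\bar w(d_j)-\bar w(d_1+\dots+d_j).$$
By Remark 2(b), a term of the first kind has rank at most the block size plus one. A term of the second kind has rank at most $L^2$, and there are at most $n/L^2$ of these. Hence $W'-\bar w(d)$ has rank $O(n)$.

Since $w(t)\ge|t|$, the function $W'$ exceeds the Hamming distance of the sorted vectors by a function of rank at most $2n$. By Proposition 8, $W'-2^{-15}\sqrt{|d|}$ also has rank $O(n)$.

*Step 3: Mixing the estimates.* Let $|S|=a_j$ and $a_i<|F|<a_{i+1}$. Let $b$ be the one of $a_i,a_{i+1}$ whose index has the parity of $j$. Let $Z$ be the Hamming distance between the $\ell$-bit expansions of $|S|\bmod L$ and $b\bmod L$, and put $\lambda=Z/(\ell\gamma^2)$.

Whether the expansions differ in a given position depends on $S$ only through that bit and the parity of $j$. So $Z$ and $\ell-Z$ have rank at most $4\ell$, and $\lambda$ and $1-\lambda$ have rank $O(\ell)$. Set
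$$K=(1-\lambda)\bar w(d)+\lambda\,2^{-15}\sqrt{|d|}.$$
By Step 2 and Remark 2(a), $W'-K$ has rank $O(n\ell)$. We claim that $K\ge\alpha\beta$.

- If $Z=0$, then $d$ is congruent to $-\alpha$ or $\beta$ modulo $L$. No integer congruent to $d$ lies strictly between $-\alpha$ and $\beta$, so $K=\bar w(d)\ge\alpha\beta$.
- If $Z>0$ and $|d|\le L/2$, then $|S|\notin\{a_i,a_{i+1}\}$, so $w(d)\ge\alpha\beta+1$. Every other $t\equiv d$ has $w(t)\ge L/2\ge\gamma^2\ge\alpha\beta+1$. Thus $K\ge(1-\gamma^{-2})(\alpha\beta+1)\ge\alpha\beta$.
- If $Z>0$ and $|d|>L/2$, then $K\ge\gamma^2$ by (3).

The function $K-\alpha\beta$ depends on $S$ only through $|S|$, so its rank is at most $n+1$. Therefore
$$\mathrm{sl}=(W-W')+(W'-K)+(K-\alpha\beta)$$
has rank $O(n\ell)$. $\square$

## 5 A Lower Bound

We write $X+e$ for $X\cup\{e\}$ and $X-e$ for $X\setminus\{e\}$, whether or not $e\in X$. Theorem 6(b) rests on the following statement.

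**Theorem 9.** *Let $q$ be a sufficiently large integer and $n=|E|\ge q^{610}$. Suppose that $M:2^E\times2^E\to\mathbb R_+$ satisfies*
$$\bigl|M(X,Y)-|X\setminus Y|\bigr|\le q^{-610}n\quad\text{for all }X,Y,\tag{4}$$
$$M(Y+e,Y)=0\quad\text{for all }Y\text{ and all }e\notin Y.\tag{5}$$
*Then $M$ has rank at least $\frac1{400}\,n\log_2q$.*

**Proof of Theorem 6(b).** For $0\le s\le n/2$ fix a number $b(s)=a_{i+1}$ as in the definition of recurring gaps. Since $0<b(0)<n$, we have $\dim P(n;a)\ge n-1$. This settles bounded $u$, so let $u$, and hence $n\ge u$, be large.

Let $E_0$ consist of the first $n_0=\lfloor n/2\rfloor-1\ge n/3$ elements. For $X,Y\subseteq E_0$, add initial segments of $E\setminus E_0$ to obtain $S\supseteq X$ and $F\supseteq Y$ with
$$|S|=b(|X|),\qquad|F|=b(|Y|+1)-1 .$$
Each segment has at most $n/u$ elements. The set $F$ belongs to $\mathcal F$, with $\beta=1$ and $\alpha+\beta\ge u$.

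Put $M(X,Y)=\mathrm{sl}(S,F)/(\alpha+\beta)$. By (2), $M$ differs from $|X\setminus Y|$ by at most $2n/u\le6n_0/u$. If $X=Y+e$ with $e\notin Y$, then $S=F+e$ and $M(X,Y)=0$. So Theorem 9 applies on $E_0$ with $q=\lfloor(u/6)^{1/610}\rfloor$. By Theorem 1, the rank of $M$ is at most $\mathrm{xc}(P(n;a))$. $\square$

The plan for Theorem 9 is as follows. We consider random sets of $q$ different densities. For each element $e$ and each density we list the terms of a factorization that react sharply to $e$. The lists are short on average. Nevertheless they usually connect every pair of densities, and Theorem 4 then forces them to be long. The device of conditioning on intermediate sets to make two sets independent comes from lower bounds for set disjointness [4, 17].

### 5.1 Preparations

Let $M(X,Y)=\sum_{v=1}^r\hat f_v(X)\hat h_v(Y)$, with nonnegative factors that do not vanish identically. We may assume $r\le qn$. All constants in $O(\cdot)$ are absolute. Put
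$$\delta=\frac1{4(q+1)},\qquad\Lambda=q^{32},\qquad\eta=q^{-84},\qquad\rho_j=\frac j{q+1}\quad(j=1,\dots,q).$$

Rescale the factors so that
$$\sum_j\mathbb E\hat f_v(E[\rho_j])=\sum_j\mathbb E\hat h_v(E[\rho_j])=:q\lambda_v .$$
Then $\sum_v\lambda_v^2$ is an average of values of $M$, so it is at most $2n$. By Cauchy–Schwarz,
$$\sum_{v,j}\mathbb E\hat f_v(E[\rho_j])\le q\sqrt{2nr}\le q^2n .\tag{6}$$
Let $f_v=\hat f_v-\Lambda\lfloor\hat f_v/\Lambda\rfloor$ and $h_v=\hat h_v-\Lambda\lfloor\hat h_v/\Lambda\rfloor$. These functions take values in $[0,\Lambda)$.

The substitution $(X,Y)\mapsto(E\setminus Y,E\setminus X)$ preserves (4) and (5). It exchanges $f$ with $h$ and the density $\rho$ with $1-\rho$. "By symmetry" refers to this substitution.

For $0<\rho<1$ define
$$\varphi_v^\rho(G)=\sum_{l:\,\rho_l\le\rho}\mathbb Ef_v\bigl(G[\rho_l/\rho]\bigr),\qquad
\psi_v^\rho(H)=\sum_{l:\,\rho_l\ge\rho}\mathbb Eh_v\Bigl(E\setminus(E\setminus H)\bigl[\tfrac{1-\rho_l}{1-\rho}\bigr]\Bigr).$$
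Thus $\varphi$ averages over subsets and $\psi$ over supersets. The lists are
$$V^\rho(G,e)=\{v\mid\varphi^\rho_v(G+e)\ge\eta,\ \varphi^\rho_v(G-e)\le\eta/2\},$$
$$W^\rho(H,e)=\{v\mid\psi^\rho_v(H-e)\ge\eta,\ \psi^\rho_v(H+e)\le\eta/2\}.$$

**Proposition 10.** *There are $\rho_j^+\in[\rho_j+\delta,\rho_j+2\delta]$ and $\rho_j^-\in[\rho_j-2\delta,\rho_j-\delta]$, $j=1,\dots,q$, with*
$$\sum_{j,e}\Bigl(\mathbb E|V^{\rho_j^+}(E[\rho_j^+],e)|+\mathbb E|W^{\rho_j^-}(E[\rho_j^-],e)|\Bigr)\le48r/\delta .$$

**Proof.** This is a form of the downcrossing inequality for supermartingales. Fix $v$ and omit it from the notation. Between consecutive values $\rho_l$ we have
$$\rho\,\frac{\partial}{\partial\rho}\varphi^\rho(G)=-\sum_{e\in G}\bigl(\varphi^\rho(G)-\varphi^\rho(G-e)\bigr).$$
Indeed, this is immediate when $f(X)$ is the indicator of $X\supseteq Z$ for a fixed $Z$, and these indicators span all functions.

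Let $\Psi(t)=t/(t+\eta)$ and $G=E[\rho]$. Put $t_e=\varphi^\rho(G+e)$ and $t_e'=\varphi^\rho(G-e)$. Differentiating both the law of $G$ and the function $\varphi^\rho$ gives
$$\frac d{d\rho}\mathbb E\Psi(\varphi^\rho(G))=\sum_e\mathbb E\bigl[\Psi(t_e)-\Psi(t'_e)-\Psi'(t_e)(t_e-t_e')\bigr]=\sum_e\mathbb E\frac{\eta(t_e-t_e')^2}{(t_e+\eta)^2(t_e'+\eta)} .$$
The last fraction is nonnegative, and it is at least $1/24$ if $v\in V^\rho(G,e)$. The function $\mathbb E\Psi(\varphi^\rho(G))$ stays in $[0,1]$, and its jumps at the $\rho_l$ are upward. Summing over $v$ therefore gives
$$\int_0^1\sum_e\mathbb E|V^\rho(E[\rho],e)|\,d\rho\le24r .$$
In each of the disjoint intervals $[\rho_j+\delta,\rho_j+2\delta]$, choose a point where the integrand is at most its average. Choose the $\rho_j^-$ by symmetry. $\square$

We now define the random sets. Let $q^{-600}\le\sigma\le2q^{-600}$, so that $\sigma n\ge q^{10}$. Independently for each $e$, draw $q$ labels, each uniform on $[0,1]$. With probability $1-\sigma$ these labels are all equal, and with probability $\sigma$ they are independent.

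Let $H_j\subseteq X_j\subseteq G_j$ consist of the elements whose $j$th label is at most $\rho_j^-$, $\rho_j$, and $\rho_j^+$, respectively. Put
$$V_j(e)=V^{\rho_j^+}(G_j,e),\qquad W_j(e)=W^{\rho_j^-}(H_j,e).$$

### 5.2 Two densities

Fix $i<j$ and abbreviate
$$X=X_i,\quad Y=X_j,\quad G=G_i,\quad H=H_j,\quad T=G\setminus H,\quad\varphi_v=\varphi_v^{\rho_i^+},\quad\psi_v=\psi_v^{\rho_j^-}.$$
Since $\rho_i^+\le\rho_j^-$, inspection of a single element shows the following.

**Remark 11.**

(a) Given $(G,H)$, the sets $X$ and $Y$ are independent, and $X$ has the law of $G[\pi]$, where $\pi=\rho_i/\rho_i^+\in[1/2,1-\delta]$.

(b) Given $(G,X)$, the set $T$ has the law of $G[\sigma']$, where $\sigma'=\sigma(1-\rho_j^-)$. Moreover, $X'\setminus Y\subseteq T$ for all $X'\subseteq G$.

(c) $\Pr[e\in X\setminus Y]=\sigma\omega$, where $\omega=\rho_i(1-\rho_j)\ge(q+1)^{-2}$.

We study the quantities
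$$N(\sigma)=\mathbb E\sum_vf_v(X)h_v(Y),\qquad\mu_e=\sum_{v\in V_i(e)\cap W_j(e)}f_v(X+e)\,h_v(Y-e).$$
Note that $\mu_e$ does not depend on the labels of $e$. The next three propositions together show that $\mu_e$ is rarely zero.

We will use Bessel's inequality in the following form. For any set function $f$, any fixed set $G$, and $Z=G[p]$,
$$p(1-p)\sum_{e\in G}\bigl(\mathbb E[f(Z+e)-f(Z-e)]\bigr)^2\le\mathbb Ef(Z)^2 .\tag{7}$$

**Proposition 12.** $N(\sigma)=\sigma\omega n+O(q^{-6}\sigma n)$.

**Proof.** By (4), the estimate holds for $\mathbb EM(X,Y)$. Let $\Pi_v(X)=\lfloor\hat f_v(X)/\Lambda\rfloor$. By symmetry it suffices to show that
$$\mathbb E\sum_v\Lambda\Pi_v(X)\hat h_v(Y)=O(q^{-6}\sigma n).$$

Let $\mathcal A$ be the family of sets $X'\subseteq G$ with $\Pi(X')=\Pi(X)$. Write $\exp(-I)$ for its probability under $G[\pi]$. Then $\mathbb EI$ is at most the entropy of $\Pi(X)$.

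A nonnegative integer random variable with mean $t$ has at most the entropy of the geometric law, which is $\ln(1+t)+t\ln(1+1/t)\le2\sqrt t$. Subadditivity of entropy, Cauchy–Schwarz, and (6) give
$$\mathbb EI\le2\sqrt{rq^2n/\Lambda}\le2q^{-14}n .$$

Fix $G$ and $X$, and take $X',X''$ from Theorem 3. The set $T'=(G\setminus X'')[\sigma'/(1-\pi)]$ has the same conditional law as $T$, and $\mathbb E|X'\cap T'|\le(\sigma/\delta)\sqrt{nI/2}$. Averaging over $G$ and $X$ yields
$$\mathbb E\min_{X'\in\mathcal A}|X'\cap T|\le q^{-7}\sigma n/\delta .$$
This proves the claim, because every $X'\in\mathcal A$ satisfies
$$\sum_v\Lambda\Pi_v(X)\hat h_v(Y)\le M(X',Y)\le|X'\cap T|+q^{-610}n .\qquad\square$$

**Proposition 13.** $N'(\sigma)\le\omega\sum_e\mathbb E\mu_e+O(q^{-6}n)$.

**Proof.** For a pair $(v,e)$, let $A^\pm$ and $B^\pm$ be the conditional expectations of $f_v(X\pm e)$ and $h_v(Y\pm e)$ given $(G,H)$. Put $\Delta=A^+-A^-$ and $\Gamma=B^--B^+$.

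The probabilities of $e\in X$ and of $e\in Y$ do not depend on $\sigma$. Hence Remark 11(a),(c) gives
$$N'(\sigma)=\omega\sum_{v,e}\mathbb E[\Delta\Gamma].\tag{8}$$

Let $\xi_v(G,H)$ be any nonnegative function. By (7), $\sum_{e\in G}\Delta^2\le2\Lambda\varphi_v(G)/\delta$. The event $e\in G\cap H$ has probability at least $\delta$, and $\Delta$ does not depend on the labels of $e$. Therefore
$$\sum_{v,e}\mathbb E[\Delta^2\xi_v(G+e,H+e)]\le2\Lambda\delta^{-2}\sum_v\mathbb E[\varphi_v(G)\xi_v(G,H)].\tag{9}$$
Taking $\xi_v=1$ and using (6), we get $\sum_{v,e}\mathbb E\Delta^2=O(q^{36}n)$. By symmetry the same bound holds for $\Gamma$.

Now let $\xi_v$ be the indicator of the condition that $\varphi_v(G)<\eta$ or $\psi_v(H)>\eta/2$. Then
$$\varphi_v(G)\xi_v(G,H)\le\eta+2\varphi_v(G)\psi_v(H)/\eta .$$
The functions $\varphi_v$ and $\psi_v$ average over subsets of $G$ and supersets of $H$. So (4) implies
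$$\sum_v\varphi_v(G)\psi_v(H)\le q^2(|T|+q^{-610}n),$$
and the right side has expectation at most $2q^2\sigma n$. Thus (9) is at most
$$2\Lambda\delta^{-2}(\eta r+4q^2\sigma n/\eta)=O(q^{-49}n).$$

By Cauchy–Schwarz, the outcomes with $\varphi_v(G+e)<\eta$ or $\psi_v(H+e)>\eta/2$ contribute $O(q^{-6}n)$ to $\sum_{v,e}\mathbb E|\Delta\Gamma|$. By symmetry, so do those with $\psi_v(H-e)<\eta$ or $\varphi_v(G-e)>\eta/2$.

In all remaining outcomes $v\in V_i(e)\cap W_j(e)$. Then $A^-\le\varphi_v(G-e)\le\eta/2$ and likewise $B^+\le\eta/2$, so
$$\Delta\Gamma\le A^+B^-+\eta^2/4 .$$
By Remark 11(a), the sum of $A^+B^-$ over these $v$ is $\mathbb E[\mu_e\mid G,H]$. By Proposition 10, the terms $\eta^2/4$ contribute $O(\eta^2q^2n)$ in total. Substituting in (8) completes the proof. $\square$

**Proposition 14.** $\displaystyle\omega\sum_e\mathbb E\mu_e\le\omega n-\frac{\delta\omega}4\sum_e\Pr[\mu_e=0]+O(q^{-6}n)$.

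**Proof.** Let $B=\{e\in X\setminus Y\mid\mu_e=0\}$. We will modify $X$ so that it loses part of $B$ while the contributions of the other elements survive. Then (4) gives the bound.

*Step 1: The lists rarely overlap.* Apply (7) to each summand of $\varphi_v$. Together with the triangle inequality, this shows that the vector $(\varphi_v(G)-\varphi_v(G-e))_{e\in G}$ has Euclidean norm at most $q\Lambda/\sqrt\delta$. So each $v$ lies in $V_i(e)$ for at most $4q^2\Lambda^2/(\delta\eta^2)\le q^{240}$ elements $e\in G$.

Let $d_v$ be the number of such elements in $T$. By Remark 11(b),
$$\mathbb E\sum_vd_v\le q^{241}\sigma n,\qquad\mathbb E\sum_v\binom{d_v}2\le q^{481}\sigma^2n .\tag{10}$$

*Step 2: Replacing $X$.* For $U\subseteq G$ put $V(U)=\bigcup_{e\in U}V_i(e)$. Let $\mathcal A(U)$ be the family of all $X'\subseteq G$ with
$$X'\cap U=X\cap U,\qquad\lfloor q^{280}f_v(X')\rfloor=\lfloor q^{280}f_v(X)\rfloor\quad\text{for all }v\in V(U).$$
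This family is determined by $G$, $X$, and $U$.

Take $U=T\setminus B$ and $X'\in\mathcal A(U)$. Since $d_v\le1+\binom{d_v}2$,
$$\sum_{e\in X\setminus Y}\mu_e\le\sum_{v\in V(U)}d_vf_v(X)h_v(Y)\le M(X',Y)+q^{-280}\Lambda\sum_vd_v+\Lambda^2\sum_v\binom{d_v}2 .$$
Also $|X'\setminus Y|=|X\setminus Y|-|B\setminus X'|$, because $X'\setminus Y\subseteq T$. By (4) and (10),
$$\sum_{e\in X\setminus Y}\mu_e\le|X\setminus Y|-|B\setminus X'|+R,\qquad\mathbb ER=O(q^{-6}\sigma n),\tag{11}$$
where $R$ does not depend on $X'$.

*Step 3: Few elements are frozen.* Let $C(U)$ be the set of those $e\in G$ that $G[\pi]$, conditioned on $\mathcal A(U)$, misses with probability less than $\delta/2$. Write $\exp(-I)$ for the probability of $\mathcal A(T)$ under $G[\pi]$.

For $U\subseteq T$ we have $\mathcal A(U)\supseteq\mathcal A(T)$. In any coupling as in Theorem 3, each element of $C(U)$ contributes at least $\delta/2$ to the expected distance. Hence $|C(U)|\le(2/\delta)\sqrt{nI/2}$. In particular, $|C(U)|\le q^{-20}n$ for all $U\subseteq T$, unless $I>q^{-44}n$.

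Given $(G,T)$, the possible families $\mathcal A(T)$ partition $2^G$ into at most $2^{|T|}q^{312\sum_vd_v}$ classes, and $X$ has the law of $G[\pi]$. So $\mathbb EI\le q^{242}\sigma n$ by (10). The event $\mathcal E_1=\{I>q^{-44}n\}$ therefore has probability $O(q^{-314})$. Since $\mathbb E|T|^2\le2(\sigma n)^2$, Cauchy–Schwarz gives
$$\mathbb E[\,|B|\,;\mathcal E_1]=O(q^{-6}\sigma n).$$

*Step 4: Most of $B$ is not frozen.* We count splittings of $T$, in the spirit of the encoding argument of [2]. Fix $G$ and $X$. Call a pair $(U,B')$ of disjoint subsets of $G$ *blocked* if $|C(U)|\le q^{-20}n$ and at least half of $B'$ lies in $C(U)$.

For each $U$, at most $2^b(q^{-10}n)^b/b!$ sets $B'$ of size $b$ form a blocked pair with $U$. Moreover,
$$\Pr[T=U\cup B']\le(2\sigma)^b\Pr[T=U].$$
So $T$ is the union of a blocked pair with $|B'|=b\ge1$ with probability at most $(12q^{-10}\sigma n/b)^b$. This is at most $2^{-b}$ when $b\ge24q^{-10}\sigma n$. For the event $\mathcal E_2$ that $(T\setminus B,B)$ is blocked, we conclude that
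$$\mathbb E[\,|B|\,;\mathcal E_2]\le24q^{-10}\sigma n+2=O(q^{-6}\sigma n).$$

Outside $\mathcal E_1\cup\mathcal E_2$, at least half of $B$ avoids $C(T\setminus B)$. By averaging, some $X'\in\mathcal A(T\setminus B)$ then has $|B\setminus X'|\ge\delta|B|/4$. On $\mathcal E_1\cup\mathcal E_2$ take $X'=X$. Now (11) yields
$$\mathbb E\sum_{e\in X\setminus Y}\mu_e\le\sigma\omega n-\frac\delta4\,\mathbb E|B|+O(q^{-6}\sigma n).$$
As $\mu_e$ is independent of the labels of $e$, the left side equals $\sigma\omega\sum_e\mathbb E\mu_e$, and $\mathbb E|B|=\sigma\omega\sum_e\Pr[\mu_e=0]$. Divide by $\sigma$. $\square$

### 5.3 All densities

**Proof of Theorem 9.** Choose $\sigma$ uniformly in $[q^{-600},2q^{-600}]$, then the labels, and independently a uniform element $e\in E$.

Fix $i<j$. By Proposition 12, applied at both ends of the interval, the average of $N'(\sigma)$ is $\omega n+O(q^{-6}n)$. Propositions 13 and 14 then give
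$$\Pr[\mu_e=0]=O\bigl(q^{-6}/(\delta\omega)\bigr)=O(q^{-3}).$$
Hence, with probability $1-O(1/q)$, we have $\mu_e>0$ for all pairs $i<j$ at once.

By Proposition 10 and Markov's inequality, with probability at least $1/2$,
$$\sum_j\bigl(|V_j(e)|+|W_j(e)|\bigr)\le\frac{96r}{\delta n}=\frac{384(q+1)r}n .\tag{12}$$
Fix an outcome with both properties, and put
$$I_v=\{i\mid v\in V_i(e),\ f_v(X_i+e)>0\},\qquad J_v=\{j\mid v\in W_j(e),\ h_v(X_j-e)>0\}.$$
These two sets are disjoint, since $M(X_j+e,X_j-e)=0$ by (5). For every pair $i<j$, positivity of $\mu_e$ provides a $v$ with $i\in I_v$ and $j\in J_v$.

Theorem 4 and (12) imply $q\log_2q\le384(q+1)r/n$. For large $q$ this gives $r\ge\frac1{400}n\log_2q$. $\square$

## 6 Uniform Matroids and Typical Sequences

The cycles of the uniform matroid $U_{k,n}$, that is, the disjoint unions of its circuits, are the sets whose cardinality is divisible by $k+1$. Their convex hull is the cycle polytope $P(U_{k,n})$.

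**Corollary 15.**

(a) *For $2\le k+1\le\sqrt n$, we have $\mathrm{xc}(P(U_{k,n}))=\Theta(n\log(k+1))$.*

(b) *For integers $n\ge4$ and $2\le\gamma\le n$, the maximum of $\mathrm{xc}(P(n;a))$ over all $a$ with gaps at most $\gamma$ is $\Theta(n\log\gamma)$. In particular, the maximum over all $a$ is $\Theta(n\log n)$.*

(c) *For all but a fraction $o(1)$ of the cardinality sequences, as $n\to\infty$, we have $\mathrm{xc}(P(n;a))=\Theta(n\log\log n)$.*

**Proof.** (a) All gaps equal $g=k+1$. For $0\le s\le n/2$, the interval $[s,s+g]$ contains a positive multiple of $g$, and this multiple is at most $n$. Since $g\le n/g$, gaps of length $g$ recur. Both parts of Theorem 6 apply.

(b) The upper bound is Theorem 6(a). For the lower bound use part (a) of the corollary with $k+1=\min\{\gamma,\lfloor\sqrt n\rfloor\}$.

(c) Include each of $0,\dots,n$ in $a$ independently with probability $1/2$. A gap exceeding $2\log_2n+1$ occurs with probability $O(1/n)$. So Theorem 6(a) gives the upper bound.

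Put $u=\lfloor\frac12\log_2n\rfloor$. For large $n$, each interval $[s,s+n/u]$ with $0\le s\le n/2$ contains at least $n/(2u^2)$ disjoint blocks of $u+1$ consecutive integers. With probability $2^{-u-1}\ge1/(2\sqrt n)$, a given block meets $a$ exactly in its two ends. Hence gaps of length $u$ recur with probability at least $1-n\exp(-\sqrt n/(4u^2))$, and Theorem 6(b) gives the lower bound. $\square$

The constants in our proofs are far from practical. Theorem 6 also does not determine $\mathrm{xc}(P(n;a))$ for every individual sequence. For instance, its two bounds do not meet for $P(U_{k,n})$ when $n/k$ tends to infinity more slowly than every positive power of $n$.
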